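# A phase transition in dynamic influence maximization

Claude

*Autonomous unpublished manuscript*

## Abstract

We study fully dynamic influence maximization in the Independent Cascade model. The networks are directed, and the probabilities entering each node are bounded away from one and sum to at most $\lambda\in[1/2,2]$. Nodes whose only incoming edge has probability one are also allowed, so the case $\lambda=1$ contains the weighted cascade model.

We show that the cost of maintaining a $(1-1/e-\epsilon)$-approximate set of $k$ seeds is governed by the order $\chi$ of the mean cluster size in the random graph $G(n,\lambda/n)$, although the networks are worst-case. Against an oblivious adversary, our algorithm has expected amortized update time $\min\{k\chi,\chi^2,\sqrt{n\chi}\}\cdot\mathrm{poly}(\log n,\epsilon^{-1})$. Up to the last factor, this is constant for every fixed $\lambda<1$, and $\min\{kn^{1/3},n^{2/3}\}$ for weighted cascades.

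The exponent of $\chi$ is optimal for $\lambda=1$, for $\lambda=1\pm n^{-\alpha}$, and for fixed $\lambda>1$. Under randomized SETH, for every $\delta>0$ there is an $\epsilon>0$ for which update time $\chi^{1-\delta}\,\mathrm{poly}(k)$ is impossible.

## 1 Introduction

Influence maximization asks for $k$ seed users of a social network who trigger the largest expected cascade [11]. On a fixed network, reverse influence sampling finds a $(1-1/e-\epsilon)$-approximation in nearly linear time [2, 22, 23].

Networks change, and Peng [18] asked whether a seed set of this quality can be kept up to date at a small cost per change. For networks that only grow, he achieved amortized time $k\cdot\mathrm{poly}(\log n,\epsilon^{-1})$. When deletions are allowed, he proved that even a very weak approximation needs time $n^{1-o(1)}$ under the Strong Exponential Time Hypothesis (SETH). He left open whether mild assumptions on the network remove this barrier.

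In his hard instance for the Independent Cascade model, a single user can be activated with certainty by a huge number of others. The standard experimental benchmark is quite different. In the *weighted cascade* model [11], each edge into a node of in-degree $d$ has probability $1/d$, so the incoming probabilities sum to one. This suggests a quantitative version of the open problem: *if the probabilities entering each node sum to at most $\lambda$, what is the update time as a function of $\lambda$?*

**Our contribution.** We determine the exponent of the update time for the ratio $1-1/e-\epsilon$, when the dependence on $k$ may be polynomial. The results concern *$\lambda$-bounded* networks (Definition 2.1). Their topology is arbitrary. Their probabilities are bounded away from one, except on sole incoming edges of probability one. Define $\chi$ and $\mu=\min\{\chi^2,\sqrt{n\chi}\}$ by the following table.

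| Regime | Range of $\lambda$ | $\chi$ | $\mu$ |
|---|---|---|---|
| subcritical | $1/2\le\lambda\le1-n^{-1/3}$ | $(1-\lambda)^{-1}$ | $(1-\lambda)^{-2}$ |
| critical | $1-n^{-1/3}\le\lambda\le1+n^{-1/3}$ | $n^{1/3}$ | $n^{2/3}$ |
| supercritical | $1+n^{-1/3}\le\lambda\le2$ | $(\lambda-1)^2n$ | $(\lambda-1)n$ |

Up to logarithmic factors, these are the mean cluster size and the largest component size of the Erdős–Rényi graph $G(n,\lambda/n)$.

* **Upper bound (Theorem 3.1).** For every $k$, a $(1-1/e-\epsilon)$-approximation can be maintained against an oblivious adversary in expected amortized time $\min\{k\chi,\mu\}\cdot\mathrm{poly}(\log n,\epsilon^{-1})$. The bound does not depend on the number of edges.
* **Lower bound (Theorem 4.2).** Let $\lambda$ be $1$, or $1\pm n^{-\alpha}$, or a constant above $1$. Under randomized SETH, for every $\delta>0$ there is an $\epsilon>0$ for which time $\chi^{1-\delta}\,\mathrm{poly}(k)$ is impossible. This holds on acyclic networks, and for $\lambda=1$ it holds in the weighted cascade model itself.

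Thus the problem has polylogarithmic update time for fixed $\lambda<1$ and needs nearly linear time for fixed $\lambda>1$. The weighted cascade model lies at the transition, with exponent $1/3$.

The algorithm rests on a structural fact: after deterministic edges are contracted, two independent reverse reachable sets share only $\tilde O(\chi)$ nodes, even though each may have about $\mu$ nodes. The lower bound composes a distributed PCP with Feige's coverage instances, and then simulates coverage by near-critical cascades.

**Related work.** The closest work is [18]. Reverse influence sampling is due to Borgs et al. [2]. Zhang [23] and Seddighin [20] recently removed the factor $k$ from its static running time. Ohsaka et al. [17] maintain reverse reachable sets under deletions by repairing search trees, without a sublinear worst-case bound. Our repair step follows theirs. We also use lazy greedy evaluation [14], periodic recomputation of a stable solution as in dynamic matching [8], and a reserve of $\epsilon k$ seeds, which [23] uses for another purpose.

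For general monotone submodular functions, the ratio $1/2-\epsilon$ can be maintained with few oracle queries [12, 15], and any fixed ratio above $1/2$ needs polynomially many [3]. These query bounds do not determine the time complexity on explicit networks. Gupta et al. [7] maintain a constant approximation to MAX-$k$ coverage in time nearly linear in the element frequency.

On the probabilistic side, we start from the mean-field inequality used by Lemonnier, Scaman and Vayatis [13] to obtain spectral bounds on influence. We also use exploration martingales, as Nachmias and Peres [16] do for critical percolation on undirected regular graphs.

## 2 Preliminary

**Independent Cascade model.** A network is a directed graph on a node set $V\subseteq[n]$, with a probability $p_{u,v}$ on each edge. A *live-edge graph* keeps each edge independently with its probability. The influence $\sigma(S)$ is the expected number of nodes reachable from $S$ in the live-edge graph. It is monotone and submodular [11]. We write $\mathrm{OPT}=\max_{|S|\le k}\sigma(S)$, where $k\le n$. The *row* of a node is the list of its incoming edges and their probabilities.

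**Bounded networks.** Fix any constant $p_0\in[1/2,1)$. All hidden constants may depend on it.

**Definition 2.1.** A *relay* is a node whose row is a single edge of probability one. A network is *$\lambda$-bounded* if every other node $v$ satisfies $\sum_u p_{u,v}\le\lambda$ and $p_{u,v}\le p_0$ for all $u$.

Every weighted cascade network is $1$-bounded. Throughout, $\lambda\in[1/2,2]$ and $\gamma=\max\{\lambda-1,0\}$. Note that $\gamma^2n\le\chi\le\mu$.

**Dynamics of network.** The network starts empty and stays $\lambda$-bounded, and $n$ is known. An update either adds or removes an isolated node $x$, or inserts, deletes or reweights an edge into a node $x$. We say that it *touches* $x$. In the weighted cascade model, the same update also renormalizes the row of $x$.

A user leaves by first losing its edges, whose deletions are charged to their insertions. The update sequence is fixed in advance (an *oblivious* adversary).

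**Cells and reverse reachable sets.** A *cell* is a weakly connected component of the graph on $V$ formed by the edges that enter relays. Each node has at most one such incoming edge. Hence a cell contains either exactly one non-relay, or no non-relay and exactly one cycle. The *head* of the cell is that non-relay, or any chosen node of that cycle. The head activates its whole cell, so it suffices to use heads as seeds.

Each live edge $(u,v)$ into a non-relay $v$ gives an *arc* from the cell of $v$ to the cell of $u$. Arcs point against the direction of influence, and we keep loops and parallel arcs. Different cells have independent outgoing arcs, and each cell has at most $\lambda$ of them in expectation.

**Definition 2.2.** The *reverse reachable (RR) set* $R$ of a node $v$ is the set of cells reachable by arcs from the cell of $v$. Its *excess* $\mathrm{ex}(R)$ is the number of arcs that start in $R$, minus $(|R|-1)$.

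A cell is in $R$ exactly when its head reaches $v$ in the live-edge graph. The excess counts the arcs left out of any search tree of $R$.

**Conventions.** We write $\tilde O$ to hide factors $\mathrm{poly}(\log n,\epsilon^{-1})$. The algorithm uses unit-cost arithmetic and uniform random numbers. It lists the live edges of a row in time $O(\log n)$, plus $O(\log n)$ per live edge. For general rows it uses a balanced tree storing products of the numbers $1-p_{u,v}$, and for weighted cascades it uses geometric jumps.

## 3 Dynamic influence maximization on a bounded network

**Theorem 3.1.** *Fix a constant $c$. There is a randomized fully dynamic algorithm for $\lambda$-bounded networks with the following guarantees against an oblivious adversary. At each fixed time, its seed set is $(1-1/e-\epsilon)$-approximate with probability at least $1-n^{-c}$. Its expected amortized update time is $\tilde O(\min\{k\chi,\mu\})$.*

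**Technique overview.** We sample RR sets at a rate for which the best solution covers $\tilde O(k)$ of them. Two tasks remain: keeping the samples current, and solving MAX-$k$ coverage on them.

For the first task, an update tends to hit the large RR sets, and rebuilding one of those can cost $\mu$. We rebuild only the part of its search tree below the update. That part has expected size $\tilde O(\chi)$, and only $\tilde O(\chi)$ non-tree arcs have to be inspected to reconnect it.

For the second task, we cannot afford to read even the covered RR sets. Instead we examine cells in decreasing order of the number of samples that contain them. An examination is wasted only if the cell lies in two samples that are already covered. The bound on pairwise intersections shows that there are $\tilde O(k^2\chi)$ such cells. We run this computation only once per $\epsilon k$ updates, since making a touched node a seed cancels any change to its row.

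The lemmas of this section are proved in Appendices B and C.

### 3.1 The structure of reverse reachable sets

The first lemma bounds the $\ell_2$ norm of the vector of reachability probabilities.

**Lemma 3.2.** *There are constants $c_0,C_1>0$ such that the following holds when $\gamma\le c_0$. For a set $\Gamma$ of cells, let $\pi_\Gamma(b)$ be the probability that cell $b$ is reachable by arcs from $\Gamma$. Then*
$$\sum_b\pi_\Gamma(b)^2\le C_1(|\Gamma|+\gamma^2n).$$

Applying it repeatedly to the queue of a breadth-first search gives all the estimates we need.

**Lemma 3.3.** *Let $\ell\ge\ln n$ be a positive integer. Let $R,R'$ be the RR sets of two nodes, possibly equal, in independent live-edge graphs of a $\lambda$-bounded network.*

*(a) $\mathbb E|R|=O(\ell^2\chi)$.*

*(b) With probability at least $1-2e^{-\ell}$, we have $|R|=O(\ell^2\mu)$ and $\mathrm{ex}(R)=O(\ell^2\chi)$.*

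*(c) With probability at least $1-5e^{-\ell}$, we have $|R\cap R'|=O(\ell^4\chi)$.*

### 3.2 Maintaining the samples

Assume $\epsilon\le1/10$. For a large constant $C$, set
$$k_0=\lfloor\epsilon k\rfloor,\qquad k'=k-k_0,\qquad \ell=\lceil C\ln(n/\epsilon)\rceil,\qquad K=\lceil6\epsilon^{-2}k\ell\rceil .$$
Let $\mathrm{OPT}'$ be the optimum with budget $k'$.

Call an event *negligible* if its probability is at most $e^{-\ell}\,\mathrm{poly}(n/\epsilon)$. Each procedure below always ends within $\mathrm{poly}(n/\epsilon)$ steps. The degrees of these polynomials do not depend on $C$, so negligible events do not affect our bounds on expected time.

A *level of rate $\rho$* gives each label $v\in[n]$ exactly $\lceil\rho\rceil$ slots. Each slot is switched on independently with probability $\rho/\lceil\rho\rceil$. A switched-on slot of a present node $v$ is a *sample* with root $v$.

A row gets a new version whenever its node is touched. Each slot has its own independent set of live edges for every version of every row. For the analysis, all these coins are fixed in advance. The algorithm draws them when first needed and remembers them.

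Let $f(S)$ count the samples whose root is reachable from $S$. This is a sum of independent indicators with mean $\rho\,\sigma(S)$.

A level describes the network as it was at the level's last synchronization. It stores:

* the cells, identified by their heads, in link-cut trees [21];
* for each sample, a search tree of its RR set and a list of its non-tree arcs, each arc being stored as the underlying edge;
* for each cell $a$, the list of samples containing it, whose length is the *load* $d(a)$;
* a max-heap of the cells with positive load;
* the set of nodes touched since the last synchronization.

> **Algorithm 1: Rewrite$(X)$**, which changes the rows of the nodes in $X$.
> 1. Call a cell *dirty* if it meets $X$. Call a sample *affected* if it contains a dirty cell.
> 2. In each affected sample, remove the dirty cells and their descendants from the search tree.
> 3. Change the rows and update the cells.
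> 4. In each affected sample, resume the search. Start from the non-tree arcs and severed tree arcs that leave the remaining cells. If no cell remains, start from the root.

> **Algorithm 2: Synchronize.**
> 1. Empty the rows of the touched nodes, calling Rewrite on groups of $k'$ nodes (the last group may be smaller).
> 2. Remove the nodes that have left and add those that have arrived, together with their samples.
> 3. Install the current rows of the touched nodes, again in groups of $k'$.

Emptying the rows first ensures that every intermediate network is a subnetwork of the old network or of the new one.

**Lemma 3.4.** *Synchronize correctly updates a level. Suppose that the synchronization times are independent of the level's coins, that $\rho\le8K/k'$, and that $\rho\,\mathrm{OPT}'\le8K$ in both the old and the new network. If $t$ nodes were touched, the expected time is $\tilde O(\min\{tk\chi,(t+k)\mu\})$.*

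### 3.3 Solving MAX-k coverage without reading the samples

The *marginal* of a cell is the number of uncovered samples that contain it. The next procedure keeps exact marginals only for a *pool* of cells. Let $g$ denote the current largest marginal in the pool, with $g=0$ if the pool is empty.

> **Algorithm 3: Greedy.** Start with an empty pool and $S=\emptyset$. Repeat $k'$ times:
> 1. While the cell $a$ of largest load outside the pool has $d(a)>g+1$, move $a$ into the pool. Scan its list, compute its marginal, and register $a$ with each sample in the list.
> 2. If $g>0$, add to $S$ the head of a pool cell with marginal $g$. For each newly covered sample, decrease the marginals of the cells registered with it.
>
> Finally, restore the heap and erase the marks and registrations.

**Lemma 3.5.** *Greedy returns a set with $f(S)\ge(1-1/e)\max_{|T|\le k'}f(T)-k'$. Suppose that $f(S)\le9K$, that each sample has at most $M$ cells, and that any two samples share at most $I$ cells. Then Greedy takes time $\tilde O(k+\min\{kM,k^2I\})$.*

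### 3.4 The full algorithm

We keep $O(\log n)$ independent levels, where level $j\ge0$ has rate $\rho_j=2^jK/n$ and coverage function $f_j$. A *checkpoint* occurs at time zero and after every $k_0+1$ updates.

> **Algorithm 4: Checkpoint.** If $|V|\le k'$, return $S=V$. Otherwise, for $j=0,1,\dots$:
> 1. Synchronize level $j$ and run Greedy on it, obtaining $S$.
> 2. If $f_j(S)\ge K$ or $\rho_j\ge4K/k'$, return $S$.

Let $X$ be the set of nodes touched since the last checkpoint, so $|X|\le k_0$. The algorithm outputs $V$ if $|V|\le k$, and $(S\cup X)\cap V$ otherwise.

**Lemma 3.6.** *If $\sigma(S)\ge r\cdot\mathrm{OPT}'$ at a checkpoint, where $0\le r\le 1$, then the output is $(r-3\epsilon)$-approximate until the next checkpoint.*

*Proof of Theorem 3.1.* Consider a checkpoint with $|V|>k'$, so that $\mathrm{OPT}'\ge k'$. Put $y_j=\rho_j\mathrm{OPT}'$, and note that $y_0\le K$. Apply the Chernoff bound and a union bound over the at most $(n+1)^k$ seed sets. Outside a negligible event,
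$$|f_j(T)-\rho_j\sigma(T)|\le\epsilon\max\{K,y_j\}\qquad\text{for all } j\text{ and all }|T|\le k'. \tag{1}$$

*Approximation.* Assume (1). If $y_j\ge4K$, then Lemma 3.5 gives $f_j(S)\ge(1-1/e)(1-\epsilon)y_j-k'\ge K$. This applies in particular when $\rho_j\ge4K/k'$. Hence every visited level has $y_j<8K$, and the last one has $f_j(S)\ge K$.

At the last level, (1) implies $y_j\ge(1-\epsilon)K$. So the error in (1) and the term $k'$ are each at most $2\epsilon y_j$. Therefore
$$\rho_j\sigma(S)\ge(1-1/e)(y_j-2\epsilon y_j)-4\epsilon y_j\ge(1-1/e-6\epsilon)y_j .$$
Lemma 3.6 gives the ratio $1-1/e-9\epsilon$, and we rescale $\epsilon$.

*Running time.* Fix a level $j$. The checkpoints at which it is visited depend only on the coins of the lower levels. Condition on those coins. The stopping rule ensures that a visited level has $\rho_j\le8K/k'$.

Call a visit *bad* if $y_j>8K$. At each checkpoint, a bad visit is a negligible event. We charge to it the full cost of that visit and of the next visit to the level.

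Consider any other visit, and let $T\ge k_0+1\ge\epsilon k$ be the number of updates since the previous one (or since time zero). By Lemma 3.4, synchronization takes expected time $\tilde O(T\min\{k\chi,\mu\})$. Outside a negligible event, (1) gives $f_j(S)\le9K$, and Lemma 3.3 gives $M=\tilde O(\mu)$ and $I=\tilde O(\chi)$. By Lemma 3.5, Greedy then takes time $\tilde O(\min\{k^2\chi,k\mu\})=\tilde O(T\min\{k\chi,\mu\})$.

Summing over visits and levels proves the bound, since all other work takes amortized time $\tilde O(1)$. ∎

## 4 A matching lower bound

We use SETH [9] in its usual form for randomized algorithms.

**Conjecture 4.1 (Randomized SETH).** For every $\delta>0$ there is a $q$ such that no bounded-error algorithm solves $q$-SAT on $\nu$ variables in time $O(2^{(1-\delta)\nu})$.

**Theorem 4.2.** *Let $\lambda=\lambda(n)$ be a rational constant in $[1,2]$, or $1\pm n^{-\alpha}$ for a rational constant $\alpha>0$. Assume Conjecture 4.1. For every $\delta>0$ there is an $\epsilon>0$ such that no fully dynamic algorithm for $\lambda$-bounded networks has both of these properties:*

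* *at each fixed time, its seed set is $(1-1/e-\epsilon)$-approximate with probability at least $2/3$;*
* *its expected amortized update time is $\chi^{1-\delta}\,\mathrm{poly}(k)$.*

*This holds for $k=\mathrm{polylog}(n)$ on acyclic networks without relays. For $\lambda=1$ it also holds on acyclic weighted cascade networks.*

The reduction of [18] uses nodes that compute the OR of many inputs, and it changes their weights with a few updates. A bounded network has no such nodes, so we need two new ingredients. Both are proved in Appendix D.

The first is a hard coverage problem in which the elements never change and only a few sets are switched on and off.

**Lemma 4.3.** *Fix constants $q,c$ and $\beta,\zeta\in(0,1/2)$. There is an $\epsilon_0>0$ such that every $q$-CNF formula $\psi$ with $\nu$ variables (for large $\nu$) and at most $c\nu$ clauses determines:*

* *a universe $U$ and a budget $k$, with $\nu^2k\le|U|\le\mathrm{poly}(\nu)$;*
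* *a family $\mathcal B$ of $2^{\beta\nu}\mathrm{poly}(\nu)$ sets and a family $\mathcal D$ of $\mathrm{poly}(\nu)$ sets, all of size $|U|/k$;*
* *at most $2^{(1-\beta+\zeta)\nu}$ subfamilies $\mathcal D_t\subseteq\mathcal D$.*

*Each set and each subfamily is computable in time $\mathrm{poly}(\nu)$. If $\psi$ is satisfiable, then for some $t$, some $k$ sets of $\mathcal B\cup\mathcal D_t$ cover $U$. Otherwise, for every $t$, any $k$ sets of $\mathcal B\cup\mathcal D_t$ cover at most $(1-1/e-\epsilon_0)|U|$ elements.*

The second ingredient replaces the OR node. Given $\theta\in[1/2,2]$ and an integer $L\ge1$, put
$$A=\sum_{j=0}^L\theta^j,\qquad z_0=2\Big\lceil\sum_{j=0}^L\theta^{-j}\Big\rceil,\qquad W=\lceil Az_0\rceil .$$
A *stack* has layers $0,\dots,L$, each with $W$ nodes. Every node has an edge of probability $\theta/W$ to every node of the next layer. Let $\phi(z)$ be the expected number of active nodes in the stack when $z$ nodes of layer $0$ are each activated independently with probability $1/2$. The function $\phi$ is nondecreasing.

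**Lemma 4.4.** *We have $\phi(z_0)\ge W/6$. Every subset of layer $0$, and every single node of the stack, has influence at most $\Phi:=2W(2+\ln W)$.*

So a stack has room for about $A$ disjoint inputs, and any one of them saturates it up to a logarithmic factor. A pigeonhole argument over input sizes will remove that factor. At $\theta=1$ the stack has $\Theta(A^3)$ nodes, which explains the exponent $1/3$.

*Proof of Theorem 4.2.* In every case $\chi=\Theta(n^\kappa)$ for a constant $\kappa\in(0,1]$. We may assume that $\delta<1$ is rational. Set
$$\eta=\kappa\delta/4,\qquad\beta=(\kappa-2\eta)/4,\qquad\zeta=\beta\delta/4 .$$
Choose $q$ so that $q$-SAT has no bounded-error algorithm with time $O(2^{(1-\zeta/3)\nu})$. The sparsification lemma [10] rewrites a $q$-CNF, in time $2^{\zeta\nu/2}\mathrm{poly}(\nu)$, as a disjunction of at most $2^{\zeta\nu/2}$ such formulas with at most $c\nu$ clauses each. Here $c$ is a constant. It therefore suffices to decide one such formula $\psi$ in time $2^{(1-\zeta)\nu}\mathrm{poly}(\nu)$.

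Apply Lemma 4.3 to $\psi$. Put $\epsilon=\epsilon_0/5$ and $n=\lceil2^{\nu/4}\rceil$. Then $k=\mathrm{polylog}(n)$ and $|\mathcal B\cup\mathcal D|\le n^{\kappa-2\eta+o(1)}$.

*Choosing the stack.* We need $\theta\le\lambda$, $A=\Omega(n^{\kappa-\eta})$, and $O(n^{1-\eta}\log n)$ nodes. In both cases below, round $\theta$ down to a multiple of $1/n$.

* If $\kappa\le1/3$, take $\theta=\min\{\lambda,1\}$ and $L=\lceil n^{\kappa-\eta}\rceil$. Then $(1-\theta)L=o(1)$, so $A$ and $z_0$ are $\Theta(L)$. The stack has $O(L^3)=O(n^{1-3\eta})$ nodes.
* If $\kappa>1/3$, take $\theta=\lambda$, and let $L$ be least with $A\ge n^{\kappa-\eta}$. Then $A=\Theta(\gamma^2n^{1-\eta})$, $z_0=O(1/\gamma)$ and $L=O(\gamma^{-1}\log n)$. The stack has $O(n^{1-\eta}\log n)$ nodes.

*Choosing the input size.* Let $s=\lceil\log_2(1/\epsilon)\rceil$ and $J=\lceil\log_{1+\epsilon}(6\Phi/W)\rceil$. Put $z_i=z_0(ks)^i$ for $0\le i\le J$. Since $J=O(\log\log n)$, we have $z_J=z_0n^{o(1)}$. For large $n$, it follows that
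$$|\mathcal B\cup\mathcal D|\cdot s\,z_J\le W. \tag{2}$$
By Lemma 4.4, $\phi(z_J)/\phi(z_0)\le(1+\epsilon)^J$. Hence some $z\in\{z_0,\dots,z_{J-1}\}$ satisfies
$$\phi(ksz)\le(1+\epsilon)\phi(z). \tag{3}$$
We run the following reduction once for each of these $J$ values of $z$.

*The network.* Create a stack for every element of $U$, and a *set node* for every $T\in\mathcal B\cup\mathcal D$. For each such $T$ and each $u\in T$, create $s$ nodes called *ports*. Each port has edges of probability $1/2$ to its own block of $z$ nodes in layer $0$ of the stack of $u$. By (2), the blocks can be disjoint.

While $T$ is *available*, its set node has an edge of probability $1/2$ to each of its ports. Otherwise these edges are absent. For large $\nu$, the network has at most $n$ nodes, is acyclic and $\lambda$-bounded, and has no relays.

For the weighted cascade version, where $\theta=1$, give each port and each block node one private dummy in-neighbor. All the probabilities above then equal the reciprocal of the in-degree. A dummy is active only if it is a seed.

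*The updates.* Build the network with $O(n^2)$ updates. Then, for each $t$ in turn, make exactly the sets of $\mathcal B\cup\mathcal D_t$ available. This takes $\mathrm{poly}(\nu)$ updates.

Read the algorithm's seed set $S$. Let $\mathrm{cov}(S)$ be the number of elements covered by the available sets whose nodes lie in $S$. Accept if $\mathrm{cov}(S)>(1-1/e-\epsilon_0)|U|$.

*Soundness.* By Lemma 4.3, we never accept an unsatisfiable formula.

*Completeness.* Suppose that $\psi$ is satisfiable. Consider a value $z$ satisfying (3), and a time at which $k$ available sets cover $U$. If we seed those sets, each stack has an active port with probability at least $1-2^{-s}\ge1-\epsilon$. Thus
$$\mathrm{OPT}\ge(1-\epsilon)|U|\,\phi(z).$$

Now take any $S$ with $|S|\le k$. Its set nodes activate at most $ks$ ports of each covered element, no port of any other element, and at most $s|U|$ ports in total. Each other seed has influence at most $\Phi+2$, by Lemma 4.4. By subadditivity,
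$$\sigma(S)\le\mathrm{cov}(S)\,\phi(ksz)+s|U|+k(\Phi+2).$$
We have $k\le|U|/\nu^2$, $\Phi=O(\nu W)$ and $\phi(z)\ge W/6\to\infty$. So the last two terms are $o(|U|\phi(z))$. With (3), for large $\nu$ this gives
$$\sigma(S)\le(\mathrm{cov}(S)+2\epsilon|U|)\,\phi(z).$$
A $(1-1/e-\epsilon)$-approximate set therefore has $\mathrm{cov}(S)\ge(1-1/e-4\epsilon)|U|$. We accept with probability at least $2/3$.

*Running time.* Since $n^2=O(2^{\nu/2})$, there are $2^{(1-\beta+\zeta)\nu}\mathrm{poly}(\nu)$ updates. Since $\kappa(1-\delta)/4\le\beta(1-\delta/2)$, their expected amortized cost is at most $2^{(\beta-2\zeta)\nu}\mathrm{poly}(\nu)$. The expected total time is $2^{(1-\zeta)\nu}\mathrm{poly}(\nu)$.

Stop each run after ten times its expected time bound, and repeat a constant number of times. This gives a bounded-error algorithm with one-sided error, contradicting the choice of $q$. ∎

## 5 Discussion

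On $\lambda$-bounded networks, the cost of maintaining the ratio $1-1/e-\epsilon$ follows the Erdős–Rényi mean cluster size through the phase transition. The upper bound holds against an oblivious adversary. The lower bound assumes randomized SETH, and its $\epsilon$ depends on the saving in the exponent. Three questions remain open here.

1. The bounds match up to a factor polynomial in $k$. Is update time $\tilde O(\chi)$ possible for every $k$?
2. The lower bound concerns ratios close to $1-1/e$. Can a smaller constant ratio be maintained for weighted cascades in polylogarithmic time?
3. Lemma 3.2 needs independent edges whose probabilities are bounded away from one. What happens with probabilities $1-o(1)$, or in the Linear Threshold model?

## A Probabilistic tools

**Chernoff bound.** Let $Z$ be a sum of independent indicators with $\mathbb EZ\le m$. For $0<\epsilon\le1$, we have $\Pr[|Z-\mathbb EZ|>\epsilon m]\le2e^{-\epsilon^2m/3}$.

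**Ville's inequality.** A nonnegative supermartingale that starts at $1$ ever exceeds $x$ with probability at most $1/x$.

**Harris and BK inequalities [6].** Consider events determined by finitely many independent bits. If $E_1,\dots,E_r$ are increasing, then $\Pr[\bigcup_iE_i]\le1-\prod_i(1-\Pr[E_i])$. If $E,F$ are increasing, the probability that they are certified by disjoint sets of bits is at most $\Pr[E]\Pr[F]$.

## B Missing proofs from Section 3.1

*Proof of Lemma 3.2.* Let $P_{ab}$ be the probability of at least one arc from $a$ to $b$. Then $\sum_bP_{ab}\le\lambda$. Since $1-p\ge(1-p_0)^{p/p_0}$ for $p\le p_0$, we also have
$$P_{ab}\le p_1:=1-(1-p_0)^{2/p_0}<1 .$$
Put $c_0=(1-p_1)/2$. If $\gamma\le c_0$, then $\lambda p_0\le\lambda p_1\le1-c_0$.

Write $\pi=\pi_\Gamma$. A cell $b\notin\Gamma$ is reachable exactly when some cell $a\ne b$ is reachable and has an arc to $b$. The reachability of $a$ does not depend on the arcs leaving $a$. So this increasing event has probability $\pi(a)P_{ab}$, and Harris's inequality gives
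$$\pi(b)\le1-\prod_a\big(1-\pi(a)P_{ab}\big).$$

The function $F(x)=x+x^2/2$ is increasing on $[0,1]$. For $x,y\in[0,1]$ it satisfies
$$F(x+y-xy)\le x+y-xy+(x+y)^2/2=F(x)+F(y).$$
Hence $F(\pi(b))\le\sum_aF(\pi(a)P_{ab})$ for $b\notin\Gamma$. For $b\in\Gamma$ we have $F(\pi(b))=3/2$. Summing over $b$ gives
$$\|\pi\|_1+\tfrac12\|\pi\|_2^2\le\tfrac32|\Gamma|+\lambda\|\pi\|_1+\tfrac12\lambda p_1\|\pi\|_2^2 .$$
Rearranging and using $\|\pi\|_1\le\sqrt n\,\|\pi\|_2$, we get
$$c_0\|\pi\|_2^2\le3|\Gamma|+2\gamma\sqrt n\,\|\pi\|_2\le3|\Gamma|+\tfrac{c_0}2\|\pi\|_2^2+\tfrac2{c_0}\gamma^2n .$$
The lemma follows with $C_1=6/c_0^2$. ∎

*Proof of Lemma 3.3.* Suppose first that $\chi\ge c_0^2n/64$. There are at most $n$ cells, and with probability $1-e^{-\ell}$ there are $O(n+\ell)$ arcs. All claims follow. So assume that $\chi<c_0^2n/64$. Then $\gamma\le\sqrt{\chi/n}<c_0/8$, and Lemma 3.2 applies.

Explore $R$ by breadth-first search. Step $i$ processes the first cell of the queue, reveals its $\xi_i$ arcs, and appends their unseen targets. Let $Q_i$ be the queue length after step $i$, and put
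$$Y_i=1+\sum_{j\le i}(\xi_j-1).$$
Then $Y_i$ equals $Q_i$ plus the number of non-tree arcs found so far. In particular, $Y_i\ge Q_i$ and $Y_{|R|}=\mathrm{ex}(R)$.

Let $w=C_2\ell^2\chi$ for a large constant $C_2$, and let $B=2C_1w$. Let $\tau$ be the first step with $Q_\tau=0$ or $Y_\tau>w$. Write $\hat R$ for the set of cells processed in the first $\tau$ steps, and define $\hat R'$ likewise.

*Step 1: moments of the stopped search.* The argument is in the style of Kac's moment formula. For distinct cells $b_1,\dots,b_j$, let $E(b_1,\dots,b_j)$ be the event that they all lie in $\hat R$ and are processed in this order.

On $E(b_1,\dots,b_{j-1})$, look at the moment just before $b_{j-1}$ is processed. For $j=1$, look at the start. The event is determined by the history up to that moment, and the queue $\Gamma$ then has at most $w$ cells.

Any cell processed from then on is reachable from $\Gamma$ by arcs that have not yet been revealed. So the conditional probability that $b$ is processed later is at most $\pi_\Gamma(b)$. By Lemma 3.2, $\|\pi_\Gamma\|_2^2\le B$. The triangle inequality in $\ell_2$ now gives
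$$\sum_{b}\Pr[E(b_1,\dots,b_{j-1},b)]^2\le B\,\Pr[E(b_1,\dots,b_{j-1})]^2 .$$
By induction, the squared probabilities of all ordered $j$-tuples sum to at most $B^j$. Applying Cauchy–Schwarz to the $j!$ orders of a set, we obtain
$$\sum_{|Z|=j}\Pr[Z\subseteq\hat R]^2\le j!\,B^j .$$
Two more applications of Cauchy–Schwarz give
$$\mathbb E\binom{|\hat R\cap\hat R'|}{j}=\sum_{|Z|=j}\Pr[Z\subseteq\hat R]\Pr[Z\subseteq\hat R']\le j!\,B^j,$$
$$\mathbb E\binom{|\hat R|}{j}\le\Big(\binom nj\,j!\,B^j\Big)^{1/2}\le(nB)^{j/2}.$$
Take $j=\ell$, and use Markov's inequality with $\binom x\ell\ge(x/\ell)^\ell$ for $x\ge\ell$. With $M=e\ell\sqrt{nB}$, we get
$$\Pr\big[|\hat R\cap\hat R'|\ge e\ell^2B\big]\le e^{-\ell},\qquad\Pr[\tau\ge M]\le e^{-\ell}. \tag{4}$$

*Step 2: the search is rarely stopped early.* For $0<t\le1$, conditionally on the past,
$$\mathbb E\,e^{t(\xi_i-1)}\le\exp\big(\lambda(e^t-1)-t\big)\le\exp\big((\lambda-1)t+2t^2\big).$$
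By Ville's inequality, with probability at least $1-e^{-\ell}$,
$$Y_i\le1+\ell/t+i(\lambda-1+2t)\qquad\text{for all }i\le|R|. \tag{5}$$

In the subcritical regime, $\chi=1/(1-\lambda)$, and we take $t=1/(4\chi)$. Then (5) reads $0\le Y_i\le1+4\ell\chi-i/(2\chi)$. Hence $Y_i\le w$ throughout, $R=\hat R$, and $|R|\le10\ell\chi^2=10\ell\mu$.

In the other two regimes, $\mu=\sqrt{n\chi}\le\chi^2$ and $\gamma\mu\le\chi$. Also $M=e\sqrt{2C_1C_2}\,\ell^2\mu$. Take $t=1/\chi$. If (5) holds and $\tau<M$, then
$$Y_\tau\le1+\ell\chi+M(\gamma+2/\chi)\le\big(2+3e\sqrt{2C_1C_2}\big)\ell^2\chi\le w,$$
provided that $C_2$ is large enough. So the search ended with an empty queue. Thus $R=\hat R$, $|R|<M$ and $\mathrm{ex}(R)\le w$.

This proves (b). Applying it to both $R$ and $R'$ and using (4) proves (c).

*Step 3: the mean.* In the subcritical regime, counting paths gives $\mathbb E|R|\le\sum_j\lambda^j=\chi$.

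Otherwise, put $x=(4/c_0)\sqrt{\chi/n}=(4/c_0)\chi/\mu$. Then $4\gamma/c_0\le x<1/2$. Let $h=-\ln(1-x)$. Comparing power series gives $-\ln(1-px)\le px+pp_0(h-x)$ for $p\le p_0$. So, conditionally on the past,
$$\ln\mathbb E(1-x)^{\xi_i-1}\ge h-\lambda x-\lambda p_0(h-x)\ge c_0x^2/2-\gamma x\ge c_0x^2/4=:\omega .$$
Since $Q_i\le Q_{i-1}+\xi_i-1$, the process $(1-x)^{Q_i}e^{-\omega i}$, stopped at $i=|R|$, is a bounded submartingale. It follows that $\mathbb E[1-e^{-\omega|R|}]\le x$.

We have $\omega M\ge\omega\mu=(4/c_0)\chi^2/\mu\ge1$. By concavity, $1-e^{-\omega r}\ge\min\{r,M\}/(2M)$ for all $r\ge0$. Together with Step 2, this gives
$$\mathbb E|R|\le2Mx+2ne^{-\ell}=O(\ell^2\chi).\qquad∎$$

## C Missing proofs from Sections 3.2–3.4

*Proof of Lemma 3.4.*

*Maintaining cells.* Store each cell as a tree rooted at its head. If the head is a relay, its own incoming edge is kept aside.

To delete a relay edge, discard it if it was kept aside. Otherwise cut it, and then link the cell's set-aside edge if its endpoints now lie in different trees. To insert a relay edge, link it, or keep it aside if it closes a cycle. These operations and head queries take time $O(\log n)$ [21].

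*Correctness.* During Rewrite, a cell that is not dirty keeps its head, its relay edges and the live edges into its head. It may gain nodes. Two such cells never merge, because a cell has only one non-relay or cycle.

Hence the unaffected samples, and the remaining parts of the affected search trees, stay valid. Step 4 examines every arc that could lead out of the remaining part, so it completes the RR set.

In step 1 of Synchronize, reachability only decreases, so no new coins of outdated rows are needed. After step 1, every departed node is isolated, because each row that contained it was touched. In step 3, every nonempty row is current and can be sampled.

*Cost of one Rewrite.* Let the call change network $H$ into $H'$, with $1\le|X|\le k'$. Both networks arise from the old or the new network by emptying rows. So both are $\lambda$-bounded and satisfy $\rho\,\mathrm{OPT}'\le8K$. Neither depends on the coins of the level.

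For an affected sample, let $R,R'$ be its RR sets in $H,H'$. Let $D$ be the set of cells removed in step 2, and $D'$ the set added in step 4. The work for this sample, including updates to the lists and the heap, is
$$\tilde O\big(|D|+|D'|+\mathrm{ex}(R)+\mathrm{ex}(R')\big).$$

The affected samples are those covered by the at most $k'$ heads of dirty cells. Their expected number is at most $8K$. By Lemma 3.3(b), the excess terms contribute $\tilde O(k\chi)$ in expectation, and the whole call costs $\tilde O(k\mu)$.

For a second bound, say that a cell $b$ is *behind* a cell $a$ in a sample if some simple path of arcs from the root's cell to $b$ contains $a$. For a root $v$, the BK inequality bounds the probability of this event by
$$\Pr[a\text{ is in the RR set of }v]\cdot\Pr[b\text{ is reachable from }a].$$
Sum over $b$ and over the samples, and apply Lemma 3.3(a). The expected total number of cells behind a fixed cell $a$ is at most
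$$\rho\,\sigma(\text{head of }a)\cdot\tilde O(\chi)=\tilde O(k\chi).$$
This holds in both $H$ and $H'$.

Every cell of $D$ is behind a dirty cell in $H$, whatever the shape of the stored tree. So the sets $D$ have expected total size $\tilde O(|X|k\chi)$.

Now let $b\in D'$ be behind no cell of $H'$ that meets $X$. Then some path to $b$ in $H'$ uses only cells that avoid $X$. Each of these cells lies inside a distinct cell of $H$ with the same non-relay or cycle, so the path also exists in $H$. Thus the cell of $H$ containing $b$ belongs to $R$. It was removed, since otherwise $b$ would not have been added.

There are therefore at most $|D|$ such cells $b$. All other cells of $D'$ are behind one of the at most $|X|$ cells of $H'$ that meet $X$. So the sets $D'$ also have expected total size $\tilde O(|X|k\chi)$.

*Total cost.* One call takes expected time $\tilde O(\min\{k\mu,|X|k\chi\})$. There are at most $2\lceil t/k'\rceil$ calls, whose sets $X$ have total size at most $2t$. Step 2 of Synchronize costs $\tilde O(t\lceil\rho\rceil)=\tilde O(t)$. Summing proves the lemma. ∎

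*Proof of Lemma 3.5.* After step 1 of a round, every cell outside the pool has marginal at most $g+1$. So the gain of the round is at least the largest marginal minus one.

Let $f^*=\max_{|T|\le k'}f(T)$, which is attained by a set of heads. Let $\Delta_i$ be the value of $f^*-f(S)$ after round $i$. Submodularity gives $\Delta_{i+1}\le(1-1/k')\Delta_i+1$. Hence $\Delta_{k'}\le f^*/e+k'$.

The running time is $\tilde O\big(k+\sum_{a\in\text{pool}}d(a)\big)$. Let $N=f(S)\le9K$ at the end, and let $o(a)$ be the number of covered samples containing $a$. Marginals only decrease, so every round gains at least $d(a)-o(a)-1$. This gives
$$d(a)\le o(a)+N/k'+1=o(a)+\tilde O(1).$$

Suppose that $a$ enters the pool, and another cell $a'$ enters later in the same round. Then $d(a)\ge d(a')>g+1$, where $g$ is at least the marginal of $a$ at that moment. Hence $o(a)\ge2$. So at most $k'$ pool cells have $o(a)\le1$, and they contribute $\tilde O(k)$.

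For the other cells, count incidences with covered samples, and then with ordered pairs of covered samples:
$$\sum_{o(a)\ge2}o(a)\le NM,\qquad\sum_{o(a)\ge2}o(a)\le\sum_ao(a)(o(a)-1)\le N^2I .$$
Since $N=\tilde O(k)$, the lemma follows. ∎

*Proof of Lemma 3.6.* We may assume that the current network has more than $k$ nodes, so $k_0\le\epsilon\,\mathrm{OPT}$. Treat absent labels as isolated nodes that are not counted. Let $\sigma_0$ be the influence at the checkpoint and $\sigma$ the current influence.

The rows of seeds do not affect a cascade, and the rows outside $X$ have not changed. So for every $T\supseteq X$ we have $\sigma(T)=\sigma_0(T)+\Delta$. Here $\Delta$ is the change in the number of nodes, and $|\Delta|\le k_0$.

Let $O$ be a current optimal solution. By monotonicity and submodularity,
$$\mathrm{OPT}-\Delta\le\sigma_0(O\cup X)\le\frac{k+k_0}{k-k_0}\,\mathrm{OPT}',$$
where $\mathrm{OPT}'$ refers to the checkpoint. Put $r'=r(k-k_0)/(k+k_0)\ge r-2\epsilon$. Then
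$$\sigma(S\cup X)\ge r\,\mathrm{OPT}'+\Delta\ge r'(\mathrm{OPT}-\Delta)+\Delta\ge r'\,\mathrm{OPT}-k_0\ge(r-3\epsilon)\,\mathrm{OPT}.$$
Dropping absent seeds does not change $\sigma$. ∎

## D Missing proofs from Section 4

We use two published results.

**Theorem D.1 (Rubinstein [19, Theorem 3.1], building on [1]).** *For every $2\le T\le m$, set disjointness on $[m]$ has a polynomial-time protocol of the following form. Merlin sends Alice $O(m\log T/T)$ bits. Alice and Bob toss $O(\log m)$ shared coins. Bob sends Alice $O(T\log T)$ bits, determined by his set and the coins, and Alice decides. If the sets are disjoint, some message of Merlin makes her accept for all coins. Otherwise, for every message, she accepts with probability at most $1/2$.*

**Theorem D.2 (Feige [5], in the form of [4, Proposition 3.2]).** *For every $\epsilon_0\in(0,1/e)$, there is a polynomial-time reduction from a CNF formula $\psi$ to a universe $F$, an integer $k_2$, and a family $\mathcal F$ of subsets of size $|F|/k_2$, with these properties. If $\psi$ is satisfiable, then $k_2$ of the sets cover $F$. Otherwise, for every $x\le6$, any $xk_2$ of the sets cover at most a fraction $1-e^{-x}+\epsilon_0$ of $F$.*

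*Proof of Lemma 4.3.* We apply both theorems to the same formula $\psi$. In the unsatisfiable case, the first will rule out a nearly uniform fractional cover. The second will turn this into a loss below $1-1/e$.

*The protocol.* Give Bob $\lceil\beta\nu\rceil$ of the variables and Alice the rest. Each player's set consists of the clauses that the player's partial assignment does not satisfy. The sets are disjoint exactly when the combined assignment satisfies $\psi$.

Use Theorem D.1 with a constant $T$ for which Merlin sends at most $\zeta\nu$ bits. Let $\Omega$ be the set of coin outcomes, so $|\Omega|=\mathrm{poly}(\nu)$. Let $\Sigma$ be the set of Bob's possible messages, which has constant size. Put $h=|\Sigma|+1$ and $\epsilon_0=1/(8eh^4)$.

Write $b_r\in\Sigma$ for Bob's message on assignment $b$ and coins $r$. An index $t$ consists of an assignment for Alice and a message of Merlin. There are at most $2^{(1-\beta+\zeta)\nu}$ indices. Let $\Sigma_{t,r}$ be the set of Bob's messages that Alice accepts given $t$ and $r$.

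*The sets.* Add a new symbol $*$, and put $U_0=\Omega\times(\Sigma\cup\{*\})$. For each assignment $b$ of Bob, and for $r\in\Omega$ and $s\in\Sigma$, define
$$B_b=\{(r,b_r):r\in\Omega\},\qquad D_{r,s}=\{r\}\times\big((\Sigma\cup\{*\})\setminus\{s\}\big).$$
For each $b$, the set $B_b$ and the sets $D_{r,b_r}$, $r\in\Omega$, partition $U_0$.

To equalize sizes, let $U_1=U_0\times\Omega\times\Sigma$. Define the *pieces*
$$B_b\times\{r'\}\times\Sigma\quad(r'\in\Omega),\qquad D_{r,s}\times\Omega\times\{s'\}\quad(s'\in\Sigma).$$
Every piece has size $|\Omega||\Sigma|=|U_1|/k_1$, where $k_1=h|\Omega|$.

Take $(F,k_2,\mathcal F)$ from Theorem D.2, and put $U=U_1\times F$ and $k=k_1k_2$. Our sets are the products of a piece with a member of $\mathcal F$, and each has size $|U|/k$. Those arising from some $B_b$ form $\mathcal B$. Those arising from some $D_{r,s}$ form $\mathcal D$, and such a set belongs to $\mathcal D_t$ when $s\in\Sigma_{t,r}$.

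Finally, replace every element by $\nu^2$ copies. This changes no coverage fraction, so we ignore it below.

*Completeness.* Suppose that $\psi$ is satisfiable. Then there are $t$ and $b$ with $b_r\in\Sigma_{t,r}$ for all $r$. The partition of $U_0$ above gives a partition of $U_1$ into $k_1$ pieces. Multiplying it by a cover of $F$ with $k_2$ sets gives a cover of $U$ by $k$ sets of $\mathcal B\cup\mathcal D_t$.

*Soundness.* Suppose that $\psi$ is unsatisfiable, and fix $t$. Define weights on $U_0$ by
$$y(r,s)=\begin{cases}+1&s\in\Sigma_{t,r},\\-1&s\in\Sigma\setminus\Sigma_{t,r},\end{cases}\qquad y(r,*)=1-\sum_{s\in\Sigma}y(r,s).$$
For each $r$ the weights sum to one. So $y$ has mean $1/h$, and $|y|\le h$.

Each $D_{r,s}$ with $s\in\Sigma_{t,r}$ has total weight zero. Each $B_b$ has total weight at most zero, because Alice accepts on at most half of the coins. Extend $y$ to $U_1$ through the $U_0$ coordinate. Then every piece used by $\mathcal B\cup\mathcal D_t$ has weight at most zero.

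Choose at most $k$ sets of $\mathcal B\cup\mathcal D_t$. For $u\in U_1$, let $x_uk_2$ be the number of chosen sets whose piece contains $u$. For uniform $u$,
$$\mathbb E[x_u]\le1,\qquad\mathbb E[x_uy_u]\le0 .$$

Let $\vartheta=1/(2h^3)$ and $c_u=(1+\vartheta y_u)/e$. Then $1/6<c_u<1$ and $\mathbb E[c_ux_u]\le1/e$. Put $G(c)=1-c+c\ln c\ge0$. The tangent line of slope $c$ gives $1-e^{-x}\le cx+G(c)$ for all $x\ge0$.

By Theorem D.2, when $x_u\le6$ the covered fraction of $\{u\}\times F$ is at most
$$c_ux_u+G(c_u)+\epsilon_0 .$$
The same bound holds when $x_u>6$, since then $c_ux_u>1$.

Using $\ln(1+\vartheta y_u)\le\vartheta y_u$, we have
$$G(c_u)\le1+c_u(\vartheta y_u-2)=1-\frac{2+\vartheta y_u-\vartheta^2y_u^2}{e}.$$
Averaging over $u$, the covered fraction of $U$ is at most
$$1-\frac1e-\frac{\vartheta/h-\vartheta^2h^2}{e}+\epsilon_0=1-\frac1e-\frac1{4eh^4}+\epsilon_0=1-\frac1e-\epsilon_0 .\qquad∎$$

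*Proof of Lemma 4.4.* Put $a=z_0/2$. Then $2Aa\le W\le3Aa$. By Cauchy–Schwarz, $Aa\ge(L+1)^2$, so $W\ge2(L+1)^2\ge8$.

Let $X_j$ be the number of active nodes in layer $j$. Given $X_j$, the variable $X_{j+1}$ is binomial, with $W$ trials and success probability $1-(1-\theta/W)^{X_j}$. Therefore
$$\theta X_j-\frac{\theta^2X_j^2}{2W}\le\mathbb E[X_{j+1}\mid X_j]\le\theta X_j,\qquad\mathbb E[X_{j+1}^2\mid X_j]\le\theta^2X_j^2+\theta X_j .$$

*Lower bound.* With input size $z_0$, we have $\mathbb EX_0=a$ and $\mathbb EX_0^2\le a^2+a$. By induction, $\mathbb EX_j\le\theta^ja$ and
$$\theta^{-2j}\,\mathbb EX_j^2\le a^2+a\sum_{i=0}^j\theta^{-i}\le2a^2 .$$
Substituting this into the lower bound on the conditional mean gives
$$\theta^{-j-1}\,\mathbb EX_{j+1}\ge\theta^{-j}\,\mathbb EX_j-\theta^{j+1}a^2/W .$$
Hence $\theta^{-j}\,\mathbb EX_j\ge a-Aa^2/W\ge a/2$ for all $j\le L$. Summing over the layers gives $\phi(z_0)\ge Aa/2\ge W/6$.

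*Upper bound.* A single node has influence at most $\sum_j\theta^j=A\le W$. For subsets of layer $0$, by monotonicity we may activate the whole layer.

Let $x_j=\mathbb EX_j/W$, so $x_0=1$. Put $\bar\theta=-W\ln(1-\theta/W)\le\theta(1+2/W)$. By Jensen's inequality and the bound $1-e^{-y}\le y/(1+y/2)$,
$$x_{j+1}\le1-e^{-\bar\theta x_j}\le\frac{\bar\theta x_j}{1+\bar\theta x_j/2}.$$
It follows that $\bar\theta^{j+1}/x_{j+1}\ge\bar\theta^j/x_j+\bar\theta^{j+1}/2$.

With $\bar A_j=\sum_{i\le j}\bar\theta^i$, this yields $x_j\le2\bar\theta^j/\bar A_j$. For $j\ge1$ we have $\bar\theta^j/\bar A_j\le\ln(\bar A_j/\bar A_{j-1})$. Also $\bar A_L\le Ae^{2L/W}\le eW$. Thus
$$\sum_{j=0}^Lx_j\le2(1+\ln\bar A_L)\le2(2+\ln W),$$
and multiplying by $W$ completes the proof. ∎
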